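# A SHORT PROOF OF THE CENTRAL LIMIT THEOREM FOR SINGLE-RUN OPTIMIZATION OF A $GI/GI/1$ QUEUE USING INFINITESIMAL PERTURBATION ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the central limit theorem of Tang, L'Ecuyer and Chen for the "perturbation analysis Robbins-Monro single run" (PARMSR) algorithm, which updates a scalar service parameter of a $GI/GI/1$ queue after every $L$ customers. The input is cut into i.i.d. blocks that do not depend on the parameter, and the bias over a block is bounded by a monotone comparison. All values of $L$ are treated together, and only classical results on random walks and martingales are quoted. The original conditions of smoothness, monotonicity, step size and unique interior optimum are retained. The Hölder condition on the interarrival distribution is relaxed to the absence of atoms, fewer moments are needed, and a continuity assumption is removed.

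**Résumé.** Nous démontrons brièvement le théorème de la limite centrale de Tang, L'Ecuyer et Chen pour l'algorithme PARMSR, qui ajuste tous les $L$ clients un paramètre scalaire de service d'une file $GI/GI/1$. La preuve repose sur des blocs i.i.d. indépendants du paramètre et sur un encadrement monotone du biais. Les conditions de régularité, de monotonie, de pas et d'unicité de l'optimum intérieur sont conservées. La loi des interarrivées est seulement supposée sans atomes, la condition de moments est affaiblie et une hypothèse de continuité est supprimée.

**Key words.** perturbation analysis, stochastic approximation, regeneration, queueing theory, central limit theorems

**AMS(MOS) Subject classifications.** 62L20, 60F05, 60K25, 93E23

## 1 Introduction

Infinitesimal perturbation analysis (IPA) extracts derivative estimates from one trajectory of a discrete event system. Its use in stochastic approximation (SA) goes back to Ho and Cao [9], and the single-run version, called PARMSR, was studied empirically by Suri and Leung [15]. For the single-server queue, convergence was proved in [2, 5, 10, 16], and almost sure rates in [17]. Tang, L'Ecuyer and Chen [19] then obtained the limit distribution. Averaged iterates are treated in [18].

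The algorithm seeks the root $\theta^0$ of the derivative $f$ of a steady-state cost, through the recursion

$$\theta_{n+1}=\Pi(\theta_n-a_nf_{n+1}),\qquad n\ge 0, \tag{1.1}$$

where $\Pi$ is the projection on an interval $D=[a,b]$ and $f_{n+1}$ is an IPA estimate computed from $L$ customers. The main result of [19], its Theorem 2.1 for $L=1$ and Theorem 3.1 for general $L$, is that $(\theta_n-\theta^0)/\sqrt{a_n}$ is asymptotically normal.

The difficulty is that the parameter moves during a busy period (BP). An arbitrarily small move can merge two BPs and make the estimate jump. In [19], each BP of the algorithm is compared with a BP of a queue whose parameter is frozen. The argument imports from [17] a bound on the probability that the two differ in length, as well as the convergence of the algorithm and its rate.

General theorems for SA with parameter-dependent Markov noise are also available. Fort [4] assumes that a solution of the Poisson equation is Hölder in the parameter with exponent above $1/2$. Li, Liang, Chen and Zhang [11] assume Lipschitz and geometric contraction properties of the transition kernel; see also [1] for finite-time bounds. These are not hypotheses of [19], which allows heavy-tailed input.

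In this paper we prove the theorem of [19] directly, under conditions implied by the original ones. The proof rests on two observations.

1. When the slowest queue in the family empties, so does the queue run by the algorithm. Such times, taken at multiples of $L$, cut the input into i.i.d. blocks that do not depend on the parameter. There are then no cycle lengths to compare.
2. The expected sum of the estimates over a block is, up to a small error, a Lipschitz term plus a multiple of a monotone term. It is therefore trapped between its values at two nearby constant parameters, and those values are given by $f$. The assumed Lipschitz continuity of $f$ thus bounds the bias, and the probability of a merger is never estimated.

Several ingredients are borrowed. The slowest queue serves as a bound in [10, 19]. Analyzing frequent updates cycle by cycle against a frozen parameter is the method of [2, 16, 17, 19], and of [12] for Markov reward processes. The regenerative proof that IPA is unbiased is standard; see [6]. Our last step follows the classical linearization of Sacks [14] and Fabian [3]. We have not found the second observation, which is Lemma 6.3 below, in earlier work.

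Section 2 describes the algorithm and the conditions. Section 3 states the theorem, and Section 4 compares it with [19]. Section 5 concludes, and the appendix contains the proof.

## 2 The PARMSR Algorithm Updated After Every $L$ Customers in a $GI/GI/1$ Queue

Let $\{v_j\}$ and $\{u_j\}$ be independent i.i.d. sequences. Here $v_j$ is the time between arrivals $j$ and $j+1$, and $u_j$ is uniform on $(0,1]$. With parameter $\theta$, customer $j$ needs the service time $x_j(\theta)=F^{-1}(\theta,u_j)$, where $F(\theta,\cdot)$ is the service distribution. We assume $\mathrm E[x_1(\theta)]<\mathrm E[v_1]<\infty$ on $D$.

Suppose that the queue starts empty and that customer $j$ is served with parameter $\vartheta_j$. The system times $T_j$ and their IPA derivatives $\beta_j$ are given by $T_1=x_1(\vartheta_1)$, $\beta_1=x_1'(\vartheta_1)$ and

$$T_{j+1}=(T_j-v_j)^++x_{j+1}(\vartheta_{j+1}),\qquad \beta_{j+1}=\beta_jI_{[T_j\ge v_j]}+x_{j+1}'(\vartheta_{j+1}). \tag{2.1}$$

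Customer $j$ ends a BP when $T_j<v_j$. For a differentiable cost $J(t,\theta)$ with partial derivatives $J_t$ and $J_\theta$, put

$$\phi_j=J_t(T_j,\vartheta_j)\beta_j+J_\theta(T_j,\vartheta_j). \tag{2.2}$$

When $\vartheta_j\equiv\theta$, we write $T_j(\theta)$ and $\phi_j(\theta)$, and we let $\eta(\theta)$ be the number of customers in the first BP. The objective and its derivative are

$$\overline J(\theta)=\lim_{n\to\infty}\frac1n\sum_{j=1}^nJ(T_j(\theta),\theta),\qquad f(\theta)=\overline J{}'(\theta).$$

The PARMSR algorithm starts from $\theta_0\in D$ and applies (1.1) with

$$\vartheta_j=\theta_n\quad\text{for } nL<j\le(n+1)L,\qquad f_{n+1}=\frac1L\sum_{j=nL+1}^{(n+1)L}\phi_j. \tag{2.3}$$

We use the following conditions. The first five are those of [19].

**(A1).** For some $\overline a>0$ and $\nu\in(1/2,1]$, we have $a_0=\overline a$ and $0<a_n\le\overline an^{-\nu}$ for $n\ge1$. Moreover, $\sum_na_n=\infty$ and $0\le a_{n+1}^{-1}-a_n^{-1}\to\alpha<\infty$.

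**(A2).** The minimizer $\theta^0$ of $\overline J$ lies in $(a,b)$ and is the only root of $f$ in $D$.

**(A3).** $f(\theta)=M_1(\theta-\theta^0)+O(|\theta-\theta^0|^2)$ as $\theta\to\theta^0$, with $M_1>\alpha/2$.

**(A4).** $f$ is Lipschitz on $D$. There are nonnegative constants $B_0,\mu_0,\mu_1,\mu_2$ such that each $Q\in\{J_t,J_\theta\}$ satisfies, on $[0,\infty)\times D$,

$$|Q(t,\theta)|\le B_0(1+t^{\mu_0}),\qquad |Q(t_1,\theta)-Q(t_2,\theta)|\le B_0|t_1-t_2|\max(t_1,t_2)^{\mu_1},$$

$$|Q(t,\theta_1)-Q(t,\theta_2)|\le B_0|\theta_1-\theta_2|\,t^{\mu_2}.$$

**(A5).** $x_j'(\theta)=\Phi(\theta,x_j(\theta))$, where $\Phi$ is measurable, does not change sign, and satisfies $|\Phi(\theta,x)|\le B_0(1+x)^p$ for some $p\ge1$. The Lipschitz constant $W_j$ of $x_j'$ on $D$ has a finite fourth moment.

**(A6′).** The distribution of $v_1$ has no atoms.

**(A7′).** $\nu>2/3$ and $\sup_{\theta\in D}\mathrm E[x_1(\theta)^r]<\infty$, where

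$$r=\max\{3(p+\mu_0+1),\ 2p+\mu_1+\mu_2+1\}.$$

Replacing $\theta$ by $-\theta$ if necessary, we take $x_j'\ge0$.

## 3 Central Limit Theorem

Define

$$\overline\eta=\mathrm E[\eta(\theta^0)],\qquad \sigma^2=\mathrm E\Big[\Big(\sum_{j=1}^{\eta(\theta^0)}\phi_j(\theta^0)\Big)^2\Big].$$

**Theorem 3.1** *Suppose that (A1)–(A5), (A6′) and (A7′) hold. Then $\overline\eta$ and $\sigma^2$ are finite and, for every $L\ge1$, the algorithm defined by (1.1) and (2.1)–(2.3) satisfies*

$$\frac{\theta_n-\theta^0}{\sqrt{a_n}}\xrightarrow[n\to\infty]{d}\mathcal N\Big(0,\ \frac{\sigma^2}{L\,\overline\eta\,(2M_1-\alpha)}\Big).$$

The proof is in the appendix. Taking $a_n=\overline a/n$, so that $\alpha=1/\overline a$, recovers the statement of [19] in terms of the number $nL$ of customers observed.

**Corollary 3.1** *Under the conditions of Theorem 3.1, with $a_n=\overline a/n$ and $2\overline aM_1>1$,*

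$$\sqrt{nL}\,(\theta_n-\theta^0)\xrightarrow[n\to\infty]{d}\mathcal N\Big(0,\ \frac{\overline a^2\sigma^2}{\overline\eta\,(2\overline aM_1-1)}\Big).$$

*This variance does not depend on $L$. Its minimum, $\sigma^2/(M_1^2\overline\eta)$, is attained at $\overline a=1/M_1$.*

## 4 Comparison with the Original Theorem

Besides (A1)–(A5), three conditions are imposed in [19].

- Condition (A6) requires $P\{t_1\le v_1\le t_1+t\}\le\beta_0t^\mu$ for some $\beta_0,\mu>0$. This implies (A6′).
- Condition (A7) requires $\nu>2/3$ and moments of the service and interarrival times of an order $\xi_0\ge2(3p+4\mu_0+\mu_1+\mu_2)$. Since $p\ge1$, we have $\xi_0\ge r$, so (A7′) follows. Condition (A7) also requires, for some $p_1,p_2>1$ and $q<\mu$,
$$\frac q{p_1}\Big(1-\frac1{p_2}\Big)>\min\Big(\frac12,\ \frac1\nu-\frac34\Big). \tag{4.1}$$
We do not use (4.1).
- Condition (A8) requires two moments of a BP to be continuous at $\theta^0$. We do not assume it.

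Hence Theorem 3.1 contains Theorems 2.1 and 3.1 of [19] as stated. We note that the argument at (6.43) of [19] needs the left side of (4.1) to exceed $1/2$, which (4.1) does not guarantee when $\nu>4/5$. Our proof covers that range as well. It also allows interarrival distributions excluded by (4.1), such as gamma distributions with shape parameter at most $1/4$.

The algorithm that updates once per BP [19, Theorem 4.1] has martingale-difference noise and falls under classical SA theory. We do not revisit it.

## 5 Conclusion

The central limit theorem for the PARMSR algorithm with updates after every $L$ customers has been derived from a decomposition into i.i.d. blocks, one bias estimate, and one supermartingale inequality. The blocks are a device of the proof, and the algorithm need not detect them. Both the blocks and the bias estimate use the monotonicity of the service times in a scalar parameter. We make no claim for vector parameters or for networks.

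## 6 Appendix

We assume the conditions of Theorem 3.1 and put $s=p+\mu_0+1$, so that $3s\le r$. The letter $C$ and the symbol $O(\cdot)$ refer to deterministic constants that depend only on the model, $L$ and the step sizes. Besides Wald's identities and Kronecker's lemma, we quote three results.

**(R1)** [7, Theorems III.3.1 and I.5.2]. Let $X_1,X_2,\dots$ be i.i.d. and integrable, and let $q\ge1$. If $\mathrm E[X_1]>0$ and $\mathrm E[(X_1^-)^q]<\infty$, the first $n$ with $X_1+\dots+X_n>0$ has a finite $q$th moment. If $X_1$ and a stopping time $\tau$ have finite $q$th moments, so does $X_1+\dots+X_\tau$.

**(R2)** [13]. Let $U_k,A_k,A_k'$ be nonnegative and adapted to a filtration $\{\mathcal G_k\}$. If $\mathrm E[U_{k+1}|\mathcal G_k]\le U_k-A_k+A_k'$ and $\sum A_k'<\infty$ a.s., then a.s. $U_k$ has a finite limit and $\sum A_k<\infty$.

**(R3)** [8, Corollary 3.1]. Let $X_{n,k}$, $0\le k<n$, be square integrable and $\mathcal G_{k+1}$-measurable, with $\mathrm E[X_{n,k}|\mathcal G_k]=0$. Suppose that, in probability, $\sum_k\mathrm E[X_{n,k}^2|\mathcal G_k]$ tends to a constant $\varsigma^2\ge0$ and $\sum_k\mathrm E[|X_{n,k}|^3|\mathcal G_k]$ tends to $0$. Then $\sum_kX_{n,k}\xrightarrow{d}\mathcal N(0,\varsigma^2)$.

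We first study one block. Let $\mathcal F_j$ be generated by $(u_i,v_i)$, $i\le j$. A *control* is a sequence $\vartheta=(\vartheta_j)$ in $D$ such that $\vartheta_j$ is $\mathcal F_{j-1}$-measurable. A constant control is identified with its value. Set

$$N=\min\{j\in\{L,2L,\dots\}:\ T_j(b)<v_j\},\qquad \overline N=\mathrm E[N],$$

$$Z=\sum_{j=1}^N(1+x_j(b)),\qquad W=\sum_{j=1}^NW_j,\qquad S(\vartheta)=\sum_{j=1}^N\phi_j.$$

Customers $1,\dots,N$ form the first *block*. Repeating the construction after customer $N$ gives i.i.d. blocks.

By (2.1), $T_j$ is nondecreasing in each $\vartheta_i$. So *customer $N$ ends a BP under every control*. The same is true of a queue started empty at any later customer of the block.

For $j\le N$, conditions (A4) and (A5) give

$$T_j\le Z,\qquad \beta_j\le\sum_{i=1}^N\max_Dx_i'\le CZ^p,\qquad |J_t|+|J_\theta|\le CZ^{\mu_0},\qquad \sum_{j=1}^N|\phi_j|\le CZ^s, \tag{6.1}$$

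where $J_t$ and $J_\theta$ are evaluated at $(T_j,\vartheta_j)$. Now take two queues that start empty at the same customer of the block, with parameters differing by at most $\delta$. Write $\Delta$ for the difference between them. Since $t\mapsto(t-v)^+$ is $1$-Lipschitz,

$$|\Delta x_j'|\le\delta W_j,\qquad |\Delta T_j|\le C\delta Z^p,\qquad |\Delta J_t|+|\Delta J_\theta|\le C\delta Z^{p+\mu_1+\mu_2}. \tag{6.2}$$

**Lemma 6.1** *$\mathrm E[Z^r]<\infty$ and $\mathrm E[W^2]<\infty$.*

**Proof.** By (R1) applied to $v_j-x_j(b)$, the i.i.d. BPs of the queue with parameter $b$ have sizes with a finite $r$th moment. Each has size one with probability $P\{x_1(b)<v_1\}>0$. Among $L$ consecutive BPs of size one, some BP ends at a multiple of $L$. Hence the number of BPs in the first block has a geometric tail, and (R1) gives $\mathrm E[N^r]<\infty$. Applying (R1) to the sums defining $Z$ and $W$ completes the proof. □

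We shall use Wald's identity in the following form. Let $\tau\le N$ be a stopping time, and start an empty queue with constant parameter at customer $\tau+1$. Its BPs are i.i.d. and independent of $\mathcal F_\tau$. The customers $\tau+1,\dots,N$ make up exactly the first $K$ of them, for some $K\le N$. Whether $K\ge l$ is known before the $l$th BP starts. So if $Y_l$ is a fixed integrable function of the $l$th BP,

$$\mathrm E[Y_1+\dots+Y_K\,|\,\mathcal F_\tau]=\mathrm E[Y_1]\,\mathrm E[K\,|\,\mathcal F_\tau]. \tag{6.3}$$

**Lemma 6.2** *For every $\theta\in D$, $\mathrm E[S(\theta)]=\overline Nf(\theta)$. Moreover, $\mathrm E[S(\theta^0)^2]=\overline N\sigma^2/\overline\eta$, and a.s. $S(\vartheta)\to S(\theta^0)$ as $\max_{j\le N}|\vartheta_j-\theta^0|\to0$.*

**Proof.** Fix $\theta$. Since $T_j(\theta)$ is independent of $v_j$, (A6′) gives $T_j(\theta)\ne v_j$ for all $j$, a.s. The indicators in (2.1) for $j\le N$ are then the same for all parameter sequences close enough to $\theta$. This proves the last assertion. It also shows that $S(\theta)$ is a.s. the derivative of $\sum_{j\le N}J(T_j(\theta),\theta)$.

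The strong law of large numbers over the blocks gives

$$\overline N\ \overline J(\theta)=\mathrm E\Big[\sum_{j=1}^NJ(T_j(\theta),\theta)\Big].$$

Here $N$ does not depend on $\theta$. By (6.1) and (6.2), the sum and its difference quotients are bounded by $CZ^s$. Differentiating under the expectation proves the first assertion.

Finally, take $\tau=0$ and let $Y_l$ be the sum of the $\phi_j(\theta^0)$ over the $l$th BP. Since $\eta(\theta^0)\le N$ and $|Y_1|\le CZ^s$, both $\overline\eta$ and $\sigma^2$ are finite. By (6.3) and $f(\theta^0)=0$, we have $\mathrm E[Y_1]=0$. Wald's two identities now give $\overline N=\mathrm E[K]\,\overline\eta$ and $\mathrm E[S(\theta^0)^2]=\mathrm E[K]\,\sigma^2$. □

The next lemma is the main step.

**Lemma 6.3** *If a control $\vartheta$ takes its values in an interval $[\theta_-,\theta_+]\subset D$ of length $\delta$, then*

$$\mathrm E[S(\vartheta)]=\overline Nf(\theta_-)+O(\delta).$$

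**Proof.** Choose the constant $g$ so that

$$\mathrm E\Big[\sum_{j=1}^{\eta(\theta_-)}\big(J_t(T_j(\theta_-),\theta_-)-g\big)\Big]=0. \tag{6.4}$$

By (6.1), $|g|\le C$. Put $\psi_j=J_t(T_j,\vartheta_j)-g$ and $d_i=x_i'(\vartheta_i)$, and let $e_i$ be the last customer of the BP containing $i$. By (2.1), $\beta_j=\sum_id_iI_{[i\le j\le e_i]}$. Therefore $S(\vartheta)=gB(\vartheta)+H(\vartheta)-R(\vartheta)$, where

$$B=\sum_{i=1}^Nd_i(e_i-i+1),\qquad H=\sum_{i=1}^Nd_i\sum_{j=i}^N\psi_j+\sum_{j=1}^NJ_\theta(T_j,\vartheta_j),\qquad R=\sum_{i=1}^Nd_i\sum_{j=e_i+1}^N\psi_j.$$

Let $\Lambda=WZ^{\mu_0+1}+Z^{2p+\mu_1+\mu_2+1}$. It is integrable by Lemma 6.1 and the Schwarz inequality.

(i). The term $H$ does not involve the $e_i$. So (6.1) and (6.2) give $|H(\vartheta)-H(\theta_-)|\le C\delta\Lambda$.

(ii). For each $i\le N$, start an empty queue with constant parameter $\theta_-$ at customer $e_i+1$. Let $\psi_j^{(i)}$ be the value of $\psi_j$ in that queue. The controlled queue also starts afresh at $e_i+1$. By (6.2), replacing $\psi_j$ by $\psi_j^{(i)}$ changes $R$ by at most $C\delta\Lambda$.

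The time $\tau=\min(e_i,N)$ is a stopping time, and $d_iI_{[i\le N]}$ is $\mathcal F_\tau$-measurable. By (6.3) and (6.4),

$$\mathrm E\Big[d_iI_{[i\le N]}\sum_{j=\tau+1}^N\psi_j^{(i)}\Big]=0.$$

We may sum over $i$, because the sum of the absolute values is at most $CZ^s$. Thus $\mathrm E[R(\vartheta)]=O(\delta)$.

(iii). Each $e_i$ is nondecreasing in the control. Also $d_i\ge0$, and $d_i$ varies by at most $\delta W_i$ over $[\theta_-,\theta_+]$. Hence

$$B(\theta_-)-\delta WN\le B(\vartheta)\le B(\theta_+)+\delta WN.$$

So $\mathrm E[B(\vartheta)]=w\,\mathrm E[B(\theta_-)]+(1-w)\,\mathrm E[B(\theta_+)]+O(\delta)$ for some $w\in[0,1]$.

By (i) and (ii),

$$\mathrm E[S(\vartheta)]=g\,\mathrm E[B(\vartheta)]+\mathrm E[H(\theta_-)]+O(\delta).$$

This holds for every control with values in the interval, including the constants $\theta_-$ and $\theta_+$. Combining it with (iii) yields

$$\mathrm E[S(\vartheta)]=w\,\mathrm E[S(\theta_-)]+(1-w)\,\mathrm E[S(\theta_+)]+O(\delta).$$

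The result follows from Lemma 6.2 and the Lipschitz continuity of $f$. □

We now turn to the algorithm. Number the blocks $k=0,1,\dots$, and let block $k$ consist of the iterations $\tau_k\le i<\tau_{k+1}$, with $\tau_0=0$. Let $Z_k$ be its copy of $Z$, and put

$$\ell_k=\tau_{k+1}-\tau_k,\qquad m=\mathrm E[\ell_k]=\overline N/L,\qquad \gamma_k=a_{\tau_k},\qquad y_k=\theta_{\tau_k}-\theta^0,\qquad G_k=\sum_{i=\tau_k}^{\tau_{k+1}-1}f_{i+1}.$$

Let $\mathcal G_k$ be generated by the blocks before block $k$, and write $\mathrm E_k$ for $\mathrm E[\,\cdot\,|\mathcal G_k]$. Each block begins with an empty queue, just after an update. Given $\mathcal G_k$, the algorithm therefore applies to a fresh block a control $\vartheta$ determined by $(\theta_{\tau_k},\tau_k)$, and $G_k=S(\vartheta)/L$.

By (A1), the sequence $\{a_n\}$ is nonincreasing and $\{a_n^{-1}\}$ has bounded increments. Together with (6.1), this gives

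$$0\le\gamma_k-a_i\le C\gamma_k^2\ell_k,\qquad |\theta_i-\theta_{\tau_k}|\le C\gamma_kZ_k^s,\qquad \tau_k\le i\le\tau_{k+1}. \tag{6.5}$$

Since $\gamma_k\le a_k$, $\nu>2/3$ and $3s\le r$, taking expectations shows that

$$\sum_k\gamma_k^{3/2}Z_k^{3s}<\infty\quad\text{a.s.} \tag{6.6}$$

In particular, $\sqrt{\gamma_k}\,Z_k^s\to0$ and $\gamma_k\ell_k\to0$ a.s.

**Lemma 6.4** *$\mathrm E_k[G_k]=mf(\theta_{\tau_k})+O(\gamma_k^{2/3})$.*

**Proof.** Condition on $\mathcal G_k$ and let $\delta=\gamma_k^{2/3}$. Project each $\vartheta_j$ on $D\cap[\theta_{\tau_k}-\delta,\theta_{\tau_k}+\delta]$, obtaining a control $\widehat\vartheta$. By (6.5), the two controls agree on the block unless $C\gamma_kZ_k^s>\delta$. Hence

$$|S(\vartheta)-S(\widehat\vartheta)|\le CZ_k^s\,(\gamma_kZ_k^s/\delta)^2=C\gamma_k^{2/3}Z_k^{3s}.$$

Take expectations, apply Lemma 6.3 to $\widehat\vartheta$, and use the Lipschitz continuity of $f$. □

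**Lemma 6.5** *Almost surely, $y_k\to0$ and $\sum_k\sqrt{\gamma_k}\,y_k^2<\infty$.*

**Proof.** By (A2)–(A4), the ratio $f(\theta)/(\theta-\theta^0)$ extends to a positive continuous function on $D$, equal to $M_1$ at $\theta^0$. Let $V(\theta)=(\theta-\theta^0)^2\exp\{\kappa(\theta-\theta^0)^2\}$. For $\kappa$ large enough,

$$V'(\theta)f(\theta)=2\big(1+\kappa(\theta-\theta^0)^2\big)\frac{f(\theta)}{\theta-\theta^0}\,V(\theta)\ge M_1V(\theta)\quad\text{on }D. \tag{6.7}$$

Continue $V$ outside $D$ along its tangent lines. Then $V'$ is bounded and Lipschitz, and $V\circ\Pi\le V$. So

$$V(\theta_{i+1})\le V(\theta_i)-a_iV'(\theta_i)f_{i+1}+Ca_i^2f_{i+1}^2.$$

Write $V_k=V(\theta_{\tau_k})$. Summing over block $k$ and using (6.1) and (6.5), we obtain

$$V_{k+1}\le V_k-\gamma_kV'(\theta_{\tau_k})G_k+C\gamma_k^2Z_k^{2s},\qquad |V_{k+1}-V_k|\le C\gamma_kZ_k^s.$$

Fix $\rho\in(\alpha/2,M_1)$. By (A1), $\sqrt{\gamma_k/\gamma_{k+1}}\le1+\rho\gamma_k\ell_k$ for all $k$ beyond a deterministic index. For such $k$, Lemma 6.4, (6.7) and $|V'(\theta_{\tau_k})|\le C|y_k|$ give

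$$\sqrt{\gamma_k}\ \mathrm E_k\Big[\frac{V_{k+1}}{\sqrt{\gamma_{k+1}}}\Big]\le V_k-m(M_1-\rho)\gamma_kV_k+C\gamma_k^{5/3}|y_k|+C\gamma_k^2.$$

Put $c=m(M_1-\rho)/2$. Since $y_k^2\le V_k$ and $C\gamma_k^{5/3}|y_k|\le c\gamma_ky_k^2+O(\gamma_k^2)$,

$$\mathrm E_k\Big[\frac{V_{k+1}}{\sqrt{\gamma_{k+1}}}\Big]\le\frac{V_k}{\sqrt{\gamma_k}}-c\sqrt{\gamma_k}\,y_k^2+C\gamma_k^{3/2}.$$

Both assertions follow from (R2). □

**Proof of Theorem 3.1:**

Set

$$\lambda=M_1-\frac\alpha2>0,\qquad \pi_n=\exp\Big(M_1\sum_{i<n}a_i\Big),\qquad c_n=\pi_n\sqrt{a_n},\qquad h_k=c_{\tau_k}.$$

By (A1), $\log(c_{n+1}/c_n)=(\lambda+o(1))a_n$. So $c_n$ is eventually increasing and tends to infinity. All asymptotic relations in (i) and (ii) below hold a.s. From (6.5) and $\gamma_k\ell_k\to0$,

$$\frac{\pi_{\tau_{k+1}}}{\pi_{\tau_k}}=1+M_1\gamma_k\ell_k+O(\gamma_k^2\ell_k^2),\qquad \frac{h_{k+1}}{h_k}=1+(\lambda+o(1))\gamma_k\ell_k. \tag{6.8}$$

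(i). *Reduction to a martingale.* By Lemma 6.5, (6.5) and (6.6), $\theta_n$ converges to the interior point $\theta^0$. The projection is thus eventually inactive, and then $y_{k+1}=y_k-\gamma_kG_k+O(\gamma_k^2Z_k^{s+1})$. With (6.8), this gives

$$\pi_{\tau_{k+1}}y_{k+1}-\pi_{\tau_k}y_k=-h_k\sqrt{\gamma_k}\,(G_k-M_1\ell_ky_k)+O(h_k\gamma_k^{3/2}Z_k^{s+1}).$$

By Lemma 6.4 and (A3),

$$G_k-M_1\ell_ky_k=\xi_k+O(y_k^2+\gamma_k^{2/3}),$$

where $\xi_k$ is the left side minus its conditional mean given $\mathcal G_k$. By (6.8), $h_k\gamma_k^{7/6}=o(h_{k+1}-h_k)$. Hence

$$\pi_{\tau_{k+1}}y_{k+1}-\pi_{\tau_k}y_k=-h_k\sqrt{\gamma_k}\,\xi_k+h_k\,O\big(\gamma_k^{3/2}Z_k^{s+1}+\sqrt{\gamma_k}\,y_k^2\big)+o(h_{k+1}-h_k).$$

The expression inside $O(\cdot)$ is summable, by (6.6) and Lemma 6.5. Summing, dividing by $h_k$ and applying Kronecker's lemma, we get

$$\frac{y_k}{\sqrt{\gamma_k}}=-\frac1{h_k}\sum_{l<k}h_l\sqrt{\gamma_l}\,\xi_l+o(1).$$

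Let $k(n)=\min\{k:\tau_k\ge n\}\le n$. By (6.5), (6.6) and (6.8), we have $h_{k(n)}/c_n\to1$, $\gamma_{k(n)}/a_n\to1$ and $\theta_n-\theta_{\tau_{k(n)}}=o(\sqrt{a_n})$. Therefore

$$\frac{\theta_n-\theta^0}{\sqrt{a_n}}=-(1+o(1))\sum_{k<n}X_{n,k}+o(1),\qquad X_{n,k}=I_{[\tau_k<n]}\frac{h_k\sqrt{\gamma_k}}{c_n}\,\xi_k. \tag{6.9}$$

The coefficient of $\xi_k$ is bounded and $\mathcal G_k$-measurable, so the $X_{n,k}$ are martingale differences.

(ii). *Conditional moments.* Run the algorithm on one fixed block, starting from the value $\theta$ at iteration $n$, and let $\vartheta$ be the resulting control. As $\theta\to\theta^0$ and $n\to\infty$, (6.5) and Lemma 6.2 give

$$S(\vartheta)-M_1N(\theta-\theta^0)\to S(\theta^0).$$

The left side is bounded in absolute value by $CZ^s$. Since $y_k\to0$, dominated convergence and Lemma 6.2 show that

$$\mathrm E_k[\xi_k^2]\to\frac{\mathrm E[S(\theta^0)^2]}{L^2}=\frac{m\sigma^2}{L\overline\eta},\qquad \mathrm E_k[|\xi_k|^3]\le C. \tag{6.10}$$

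By (6.8), $h_{l+1}^2-h_l^2\sim2\lambda h_l^2\gamma_l\ell_l$. Hence $h_k^{-2}\sum_{l<k}h_l^2\gamma_l\ell_l\to1/(2\lambda)$. The martingale $\sum_l\gamma_l(\ell_l-m)$ is bounded in $L^2$, so it converges. By Kronecker's lemma we may therefore replace $\ell_l$ by $m$ in the preceding limit. The same lemma applies to the convergent series $\sum_l\gamma_l^{3/2}$. Thus

$$\frac1{h_k^2}\sum_{l<k}h_l^2\gamma_l\to\frac1{2\lambda m},\qquad \frac1{h_k^3}\sum_{l<k}h_l^3\gamma_l^{3/2}\to0. \tag{6.11}$$

Taking $k=k(n)$ in (6.11) and using (6.10), we find

$$\sum_{k<n}\mathrm E_k[X_{n,k}^2]\to\frac{\sigma^2}{2\lambda L\overline\eta},\qquad \sum_{k<n}\mathrm E_k[|X_{n,k}|^3]\to0.$$

Since $2\lambda=2M_1-\alpha$, the theorem follows from (R3) and (6.9). □
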